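# Smoothing over Complex Objects: Minimax Partitions in the Plane and Universality in Three Dimensions

Claude

*Autonomous unpublished manuscript*

*Abstract:* Smoothers for irregular domains assume that the shape of an object determines which observations may be pooled. This article tests that premise for mean functions whose derivatives of order $m$ are bounded inside the object, with Gaussian errors and loss measured at the design points. In the plane it is correct. On every simple polygon observed on a square grid, piecewise polynomial least squares on a suitable partition is minimax up to a factor depending only on $m$. In three dimensions, for $m\ge2$, we characterize all smoothness classes up to closure. Fix a finite design in a cube. Every closed, symmetric, convex set of mean vectors that contains the class of the cube and is bounded modulo polynomials of degree less than $m$ is, within factors $1\pm\epsilon$, the class of a polyhedral topological ball filling almost all of the cube. Estimation and simultaneous inference on arbitrary 3D objects therefore contain the corresponding problems for all these convex sets. In particular, there are objects on which the minimax risk is arbitrarily small compared with the voxelwise variance, while no linear smoother reduces that variance by more than a constant factor.

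*Key words and phrases:* Complex object analysis; Leakage; Medial axis; Minimax risk; Simultaneous confidence corridors; Sobolev classes.

## 1. Introduction

Images of organs and other solid objects are recorded on domains with folds, gaps and narrow passages. Two nearby voxels may lie on opposite sides of a boundary, and a smoother that averages them can be badly biased. This is known as leakage. The usual remedy is to require smoothness only inside the object and to let its geometry decide how information is shared.

Wang et al. (2023) carry out this program for 3D functional data under the model

$$Y_i(\boldsymbol z)=\mu(\boldsymbol z)+\eta_i(\boldsymbol z)+\sigma(\boldsymbol z)\varepsilon_i(\boldsymbol z),\qquad \boldsymbol z\in\Omega,\quad i=1,\dots,n. \tag{1.1}$$

Here $\eta_i$ is a centered random effect, $\varepsilon_i$ is measurement error, and $\mu\in\mathcal W^{m,\infty}(\Omega)$ with $m\ge2$. They estimate $\mu$ by the trivariate penalized splines of Li et al. (2022) and construct simultaneous confidence corridors (SCCs). Their rates differ from the planar rates only in the exponents.

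Many other methods address leakage, including finite element smoothers (Ramsay, 2002; Sangalli et al., 2013), geodesic splines (Wang and Ranalli, 2007), soap films (Wood et al., 2008) and bivariate splines (Lai and Wang, 2013). The asymptotic theory for such methods typically fixes the domain and refines the design, so that the shape enters only through constants. It does not tell us whether local smoothing remains optimal when the object is complex at the scale at which one has to smooth.

We show that the answer depends on the dimension. For simple polygons observed on a grid, a partition estimator is minimax with a constant that does not depend on the shape. For polyhedral balls in $\mathbb R^3$ and $m\ge2$, the smoothness classes on a finite design are dense among all sets satisfying the evident necessary conditions. The boundary of a 3D object can impose linear relations among distant voxels while leaving adjacent voxels almost unconstrained.

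The closest earlier results concern extension of functions. Whitney (1934) showed that functions with bounded derivatives extend beyond a domain whose geodesic and Euclidean distances are comparable. Zobin (1999) proved a converse for finitely connected planar domains, and Zobin (1998) showed that the converse fails in general, including in three dimensions. Our second theorem determines everything that can occur in its place on a finite design. It has a precedent in mechanics: Camar-Eddine and Seppecher (2003) realized general quadratic energies as limits of elastic composites, and the idea of building constraints from small mechanisms comes from that literature. Here there are no material coefficients to choose, the constraint is not quadratic, and the domain must be a ball. The planar proof uses adaptive partitions in the spirit of Birman and Solomjak (1967), together with a reduction to a skeleton tree, as in Evans and Harris (1987).

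Section 2 gives the setting and the planar theorem. Section 3 presents the 3D characterization and its consequences for estimation and SCCs. Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Mean Function Estimation over Planar Objects

### 2.1 Discretization and Model Setup

For an open set $\Omega$ and an integer $m\ge1$, let

$$\mathcal H(\Omega)=\{f\in \mathcal W^{m,\infty}_{\rm loc}(\Omega):\ |D^{\boldsymbol a}f|\le1 \text{ a.e. for all } |\boldsymbol a|=m\}.$$

As with a roughness penalty, derivatives of lower order are unrestricted. Let $\mathbb P$ denote the polynomials of degree less than $m$. For a design $Z=\{\boldsymbol z_1,\dots,\boldsymbol z_N\}\subset\Omega$, the *smoothness class* of the object is

$$K(\Omega)=\{f|_Z:f\in\mathcal H(\Omega)\}\subset\mathbb R^N.$$

To isolate the effect of geometry, we take $\eta_i=0$, constant $\sigma>0$ and independent standard normal errors in (1.1). The average image is then sufficient, and

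$$\bar{\mathbf Y}\sim N(x,\tau\mathbf I),\qquad x=\mu|_Z,\quad \tau=\sigma^2/n. \tag{2.1}$$

For $K\subset\mathbb R^N$, the minimax risk is

$$R(K)=\inf_{\widehat x}\sup_{x\in K}N^{-1}\mathrm E\|\widehat x-x\|^2 .$$

Write $R_L(K)$ for the same infimum over affine functions of $\bar{\mathbf Y}$. These include penalized splines with any triangulation, degree and penalty fixed in advance. Write $R_P(K)$ for the infimum over *partition estimators*, which divide $Z$ into nonrandom cells and fit an element of $\mathbb P$ on each cell by least squares. Singleton cells give the unsmoothed image, so

$$R\le R_L\le R_P\le\tau .$$

### 2.2 Optimality of Partition Estimators

**Theorem 1.** *For every $m\ge1$ there is a constant $C_m$ with the following property. Let $\Omega$ be the interior of any simple polygon in $\mathbb R^2$, and let $Z=\Omega\cap\delta\mathbb Z^2$ be nonempty, where $\delta>0$. Then, under model (2.1), for every $\tau>0$,*

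$$R_P\{K(\Omega)\}\le C_m\,R\{K(\Omega)\}.$$

**Remark 1.** There is no condition on the number of sides, the angles or the widths of passages, and the boundary may oscillate far below the pixel scale. The partition depends only on $\Omega$, $\delta$, $\tau$ and $m$. Its cells have the usual bandwidth where the object is thick, and follow the medial axis where it is thin.

**Remark 2.** Suppose independent centered random effects with a given law and covariance function $G_\eta$ are restored in (1.1). The minimax risk cannot decrease, because these effects can be simulated. A partition estimator is an orthogonal projection, so its risk increases by at most $n^{-1}\max_jG_\eta(\boldsymbol z_j,\boldsymbol z_j)$. Theorem 1 therefore holds with this additional term.

## 3. Smoothness Classes of Complex 3D Objects

### 3.1 A Characterization

Let $Q=(0,1)^3$, and let $Z\subset Q$ be any finite design. A *polyhedral ball* is the interior of a compact polyhedron that is piecewise linearly (PL) homeomorphic to a closed cube. It has no handles or cavities, and it can be divided into finitely many tetrahedra. Consider the following conditions on $K\subset\mathbb R^N$.

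(A1) $K$ is closed, convex and symmetric about the origin.

(A2) $K\supset K(Q)$.

(A3) The image of $K$ in $\mathbb R^N/\mathbb P|_Z$ is bounded.

**Theorem 2.** *Let $m\ge2$, and let $Z\subset Q$ be finite.*

*(i) For every connected open set $\Omega$ with $Z\subset\Omega\subset Q$, the class $K(\Omega)$ satisfies (A1)–(A3).*

*(ii) Conversely, suppose $K$ satisfies (A1)–(A3) and $0<\epsilon<1$. There is a polyhedral ball $\Omega$, with $Z\subset\Omega\subset Q$ and $\mathrm{vol}(Q\setminus\Omega)<\epsilon$, such that*

$$(1-\epsilon)K\subset K(\Omega)\subset(1+\epsilon)K. \tag{3.1}$$

*It can be chosen so that the geodesic distance in $\Omega$ between any two distinct design points exceeds $1/\epsilon$.*

**Remark 3.** The condition $m\ge2$, which is also the one used by Wang et al. (2023), cannot be dropped. For $m=1$ the class is described by the pairwise constraints $|x_j-x_k|\le d_\Omega(\boldsymbol z_j,\boldsymbol z_k)$, where $d_\Omega$ is the geodesic $\ell_1$ distance.

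**Remark 4.** Taking $K=K(Q)$ gives an object with essentially no leakage. Taking $K=K(Q)+[-1,1]^N$ gives one whose voxels can vary independently by amounts of order one. In both objects all voxels are geodesically far apart. Thus a large geodesic distance does not imply that observations should be kept separate.

### 3.2 Consequences for Estimation and SCCs

For $0<\alpha<1$, let $W_\alpha(K)$ be the minimax half-width of a fixed-width SCC on $Z$. It is the infimum of those $w$ for which some possibly randomized estimator satisfies

$$\inf_{x\in K}P\Big(\max_j|\widehat x_j-x_j|\le w\Big)\ge1-\alpha .$$

**Corollary 1.** *Under model (2.1), the object in Theorem 2(ii) satisfies*

$$(1-\epsilon)F(K)\le F\{K(\Omega)\}\le(1+\epsilon)F(K)$$

*for each of $F=R^{1/2}$, $R_L^{1/2}$, $R_P^{1/2}$ and $W_\alpha$, simultaneously for all $\tau$ and $\alpha$.*

A minimax theory covering all polyhedral balls must therefore cover every convex set satisfying (A1)–(A3). Two examples show how far this is from local smoothing. Put $r_N=(\tau/N)^{2m/(2m+3)}$, the classical rate for the cube (Stone, 1982).

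**Corollary 2.** *Let $m\ge2$ and $0<\tau\le1$, and let $Z\subset Q$ consist of $N\ge2$ points, for example a full voxel grid. There are polyhedral balls $\Omega_1,\Omega_2\subset Q$ containing $Z$, depending on $Z$, $\tau$ and $m$, for which the following hold under model (2.1).*

*(i) $R\{K(\Omega_1)\}\le C_mr_N$, but $R_P\{K(\Omega_1)\}=\tau$. The equality remains true if polynomials of arbitrary degree are allowed on the cells.*

*(ii) $R\{K(\Omega_2)\}\le C_m\{r_N+\tau(\log N/N)^{1/2}\}$, but $R_L\{K(\Omega_2)\}\ge\tau/8$.*

**Remark 5.** On $\Omega_1$ the classical rate is attainable, yet no partition improves on the unsmoothed image. Theorem 1 thus has no analogue for 3D balls. Conversely, an analogue of Theorem 2 for simple polygons would produce the same example in the plane, which Theorem 1 excludes.

## 4. Conclusions and Discussion

For simple polygons observed on a grid, leakage can always be handled at minimax cost by choosing which pixels to group. For 3D objects this is false, even without holes, and the possible smoothness classes have no structure beyond (A1)–(A3). A guarantee for local or linear smoothers that is uniform over 3D objects must restrict the geometry or use a different smoothness assumption.

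These results do not conflict with asymptotic theorems for a fixed domain. The objects in Theorem 2 have features much smaller than a voxel, and we give no bound on their number of tetrahedra. The construction uses large values and lower derivatives away from the design, so it matters that only derivatives of order $m$ are constrained and that loss is measured on $Z$. Theorem 1 establishes the existence of an optimal partition. Efficient computation, adaptation to unknown smoothness and polygons with holes are not treated.

## Supplementary Material

### S1. Proof of Theorem 1

In this section, $c$ and $C$ are positive constants depending only on $m$. Let $D=\dim\mathbb P$, let $\|f\|_A$ be the Euclidean norm of the values of $f$ on $A\subset Z$, and put

$$k_*=NR\{K(\Omega)\}/\tau .$$

A *bump* is a function $\varphi\in C\mathcal H(\Omega)$ with $\|\varphi\|_Z\ge c\sqrt\tau$. Bumps are *disjoint* if they are nonzero on disjoint sets.

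**Lemma S1.** *We have $k_*\ge1$, and any family of disjoint bumps has at most $Ck_*$ members.*

*Proof.* The class contains all constants, which gives $k_*\ge1$. Rescale $b$ disjoint bumps so that they belong to $\mathcal H(\Omega)$ and have a common norm $c\sqrt\tau$. The derivatives of a Sobolev function vanish almost everywhere on its zero set, so every signed sum of these bumps belongs to $\mathcal H(\Omega)$. Their restrictions to $Z$ are orthogonal. Independent uniform signs therefore give $b$ independent two-point problems, with total Bayes risk at least $cb\tau$. ∎

Call $A\subset Z$ *light* if

$$\sup_{f\in\mathcal H(\Omega)}\inf_{T\in\mathbb P}\|f-T\|_A\le\Lambda\sqrt\tau,$$

and *heavy* otherwise. The constant $\Lambda=\Lambda(m)$ is fixed below. Subsets of light sets are light. A cover by $k$ light sets therefore yields a partition estimator with risk at most $k(\Lambda^2+D)\tau/N$. It suffices to find a cover with $k\le Ck_*$.

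Define $h$ by $h^{2m+2}=\tau\delta^2$. If $h\le4\delta$, smooth functions of radius $\delta/2$ and height $c\delta^m$ at the design points are disjoint bumps. Then $N\le Ck_*$, and singletons suffice.

Assume from now on that $h>4\delta$. Counting grid points gives two facts. Every disc of radius $h$ in $\Omega$ supports a bump. A function of size $O(h^m)$, supported on a set of diameter $O(h)$, has norm $O(\sqrt\tau)$.

#### S1.1 Flattening a function on small sets

A *gate* is an open subset of $\Omega$ of diameter at most $8h$ in which any two points $x,y$ are joined by a path of length at most $5|x-y|$.

The path condition holds for the union of two open discs if the second contains the center $o$ of the first. To see this, let the first have radius $\rho$, take $x$ in the first and $y$ in the second, and set $t=\min(1,|x-y|/\rho)$. The point $(1-t)y+to$ lies in both discs and is within $2|x-y|$ of $x$.

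**Lemma S2.** *There are a constant $C_1=C_1(m)$ and an absolute integer $L_0$ with the following properties.*

*(i) For every gate $G$ and $f\in\mathcal H(\Omega)$, there is $E\in C\mathcal H(\mathbb R^2)$ with $\|E\|_Z\le C_1\sqrt\tau$ such that $f-E$ agrees on $G$ with an element of $\mathbb P$.*

*(ii) Among any $L_0$ discs in $\Omega$ of radius less than $2h$, there are two such that, for every $f\in\mathcal H(\Omega)$, one such $E$ works for both. The two polynomials may differ.*

*Proof.* (i) Let $d$ be the diameter of $G$. Subtract the Taylor polynomial of $f$ of degree $m-1$ at a point of $G$, and rescale to $d=1$. Integration along the paths in $G$ bounds all derivatives of order less than $m$. It also bounds the Taylor remainder of $D^{\boldsymbol a}f$ between $x,y\in G$ by $C|x-y|^{m-|\boldsymbol a|}$.

Under these conditions, Whitney's theorem gives an extension to $\mathbb R^2$ with derivatives through order $m$ bounded by $C$ (Stein, 1970, Chapter VI, Theorem 4). Multiply it by a cutoff and undo the scaling. We obtain $E$ with $|E|\le Cd^m$, vanishing at distance at least $d/4$ from $G$.

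(ii) Denote the centers and radii by $o_i,\rho_i$, with $\rho_0$ the smallest radius. Suppose some disc is at distance at least $\rho_0$ from the smallest disc. Apply (i) on that disc and then, to the resulting function, on the smallest disc. The second correction vanishes on the first disc.

Otherwise, put $v_i=(o_i-o_0)/\rho_i$ and $s_i=\rho_0/\rho_i$. Then $0<s_i\le1$ and $|v_i|\le1+2s_i$. If $L_0$ is large enough, two indices satisfy $|v_i-v_j|\le1/10$ and $|s_i-s_j|\le1/10$. With $\rho_i\le\rho_j$,

$$|o_i-o_j|\le(\rho_j-\rho_i)(1+2s_j)+\frac{\rho_i}{10}
=\rho_j-\rho_i+2\rho_i(s_i-s_j)+\frac{\rho_i}{10}<\rho_j .$$

The union of these two discs is a gate, so (i) applies. ∎

Fix $\Lambda=C_1+1$. The design points in any gate then form a light set.

#### S1.2 Reduction to a forest

Let $\rho(x)$ be the distance from $x$ to $\partial\Omega$. Let $M$ be the medial axis, consisting of the centers of maximal open discs in $\Omega$ together with the convex corners. For a simple polygon, $M$ is a finite tree whose edges are segments and parabolic arcs (Lee, 1982; Choi et al., 1997).

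For $x\in\Omega$, the disc $B(x,\rho(x))$ lies in a unique maximal disc. Denote its center by $\pi(x)$. Then

$$x\in B\big(\pi(x),\rho(\pi(x))\big),\qquad \rho(\pi(x))\ge\rho(x),$$

and $\pi$ fixes $M\cap\Omega$. The map $\pi$ is continuous. Indeed, if $x_k\to x$, every limit point of $\pi(x_k)$ is the center of a maximal disc containing $B(x,\rho(x))$.

Tile the plane by squares of side $h/2$. Let $k_0$ be the number of squares containing a point of $\Omega$ with $\rho\ge h$. There are at least $ck_0$ disjoint discs of radius $h$ in $\Omega$, so

$$k_0\le Ck_*. \tag{S1}$$

For each of these squares, the union of all discs of radius $h$ in $\Omega$ centered in that square is a gate.

Let $M_+$ be the union of those components of $M\cap\{\rho\ge h\}$ that meet $\{\rho\ge2h\}$. A point $x$ with $\pi(x)\in M_+$ lies in a disc of radius $h$ in $\Omega$. All such design points are therefore covered by $k_0$ light sets.

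The set $M_+$ has at most $k_0$ components. For if two of its points with $\rho\ge2h$ lie in the same square, $\pi$ maps the segment between them to a connecting path in $M\cap\{\rho\ge h\}$.

The closures of the components of $M\setminus M_+$ are finitely many subtrees, on which $\rho<2h$. They attach to $M_+$ at leaves where $\rho=h$. Root each subtree at one attachment and *mark* its other attachments. Since $M$ is a tree, there are at most $k_0$ marked leaves in total. Regard the subtrees as separate, and then identify roots lying in the same square. If $M_+$ is empty, simply root $M$ at any point in $\Omega$. We obtain a forest of at most $k_0+1$ trees.

Its nodes are the roots, leaves and branch points, and the points $\pi(\boldsymbol z_j)\notin M_+$. Attachments carry no design points. Every other node $v$ carries $Z\cap\pi^{-1}(v)$. The gate of a root formed from attachments is the gate of its square, and the gate of any other node in $\Omega$ is its maximal disc. In each case the gate contains the corresponding fibers of $\pi$. In particular, each node carries a light set.

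#### S1.3 Construction of the cover

Declare all marked leaves *cut*, and process the other nodes from the leaves upward. A *branch* at $v$ starts with an edge from $v$ to a child and continues downward in all directions, stopping at cut nodes. Its *load* consists of the design points at its uncut nodes other than $v$.

If the points at $v$ and the loads of all its branches together form a light set, leave $v$ uncut. Otherwise cut $v$ and group its branches as follows. Add branches to a group until their loads, together with the points at $v$, become heavy, and then start a new group. Merge any leftover branches into the last completed group.

Each group is a *block* with *top* $v$. Its load includes the points at $v$, and its other cut nodes are its *exits*. By induction every branch has a light load. Thus every block has a heavy load that is a union of at most three light sets. What remains at an uncut root is light.

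If there are $q$ blocks, we have covered $Z$ by at most $3q+2k_0+1$ light sets. It remains to prove $q\le Ck_*$.

#### S1.4 Counting the blocks

Let the children of a block be its marked exits and the blocks whose tops are among its exits. Call a block *regular* if it has exactly one child and that child is a block. Let $q_0$ be the number of blocks without exits.

A finite forest has no more vertices with two or more children than leaves. Hence at most $2q_0+2k_0$ blocks are not regular. The regular blocks form maximal chains, each followed by a different nonregular block. Put $L=(D+1)L_0$, and divide each chain into *runs* of $L$ blocks, discarding fewer than $L$. If there are $q_1$ runs, then

$$q\le C(q_0+q_1+k_0). \tag{S2}$$

*A block without exits supports a bump.* Choose $f$ witnessing that its load is heavy. By Lemma S2(i), some $f-E-T$, with $T\in\mathbb P$, vanishes on the gate of its top. Keep this function on the preimage under $\pi$ of the block minus its top, and set it to zero elsewhere. The relative boundary of that preimage lies in the open gate, so the result belongs to $C\mathcal H(\Omega)$. Its norm on the load is at least $(\Lambda-C_1)\sqrt\tau=\sqrt\tau$.

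*A run supports a bump.* Let $v_1,\dots,v_L$ be its successive exits. By regularity, the union of the blocks between $v_i$ and $v_j$ meets the rest of $M$ only at these two nodes.

Divide the exits into $D+1$ consecutive groups of size $L_0$. In group $l$, choose the pair $v_{i_l},v_{j_l}$, with $i_l<j_l$, supplied by Lemma S2(ii). Let $f_l$ witness that the block with top $v_{i_l}$ has a heavy load. There is a function $f_l-E_l-T_l$ that vanishes on the gate of $v_{i_l}$ and equals some $p_l\in\mathbb P$ on the gate of $v_{j_l}$.

On the preimage of the run, define $\varphi_l$ to be this function between the two nodes, zero above them and $p_l$ below them. The definitions agree near the interfaces. Choose $\lambda_1,\dots,\lambda_{D+1}$ with

$$\sum_l\lambda_lp_l=0,\qquad \max_l|\lambda_l|=1 .$$

Then $\sum_l\lambda_l\varphi_l$ vanishes near both ends of the run, and extends by zero to an element of $C\mathcal H(\Omega)$. For an index with $|\lambda_l|=1$, it equals $\pm(f_l-E_l)$ plus a polynomial on the chosen heavy load. Its norm is therefore at least $\sqrt\tau$.

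These $q_0+q_1$ bumps are disjoint. Lemma S1, (S1) and (S2) give $q\le Ck_*$. ∎

### S2. Proof of Theorem 2

For part (i), convexity, symmetry and (A2) are immediate. Subtract the Taylor polynomial at $\boldsymbol z_1$. Integration along paths then bounds the functions and their derivatives locally in $\Omega$. By the Arzelà–Ascoli theorem, their restrictions to $Z$ form a compact set. This proves closedness and (A3).

For part (ii), we first represent $K$ by finitely many smooth functions tied together at points. We then realize this system near a graph, and finally pass from the graph to a ball. We obtain the conclusions with a fixed multiple of $\epsilon$ in place of $\epsilon$, which suffices.

Conditions (A1)–(A3) imply that $K+\mathbb P|_Z=K$, and that $K$ is, modulo $\mathbb P|_Z$, a compact convex neighborhood of zero.

#### S2.1 Linkages

A *linkage* has as unknowns a vector $x\in\mathbb R^N$ and finitely many functions $g_b\in\mathcal H(Q)$, called *sheets*. They are subject to finitely many equations, called *pins*, of the forms

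$$g_b(p)=g_{b'}(p)\quad(p\in Q),\qquad g_b(\boldsymbol z_j)=x_j .$$

For a linkage $\mathcal L$, let $K(\mathcal L)$ be the set of $x$ for which a solution exists.

**Lemma S3.** *There is a linkage with $K\subset K(\mathcal L)\subset(1+2\epsilon)K$.*

*Proof.* Choose finitely many slabs $S_a=\{x:|a^\top x|\le1\}$, with $0\ne a\perp\mathbb P|_Z$, whose intersection lies between $K$ and $(1+\epsilon)K$. Combining linkages that share only $x$ intersects their classes. It is therefore enough, for each $a$ and small $\gamma>0$, to find a linkage whose class lies between $S_a$ and $\{1+O(\gamma)\}S_a$. The constants below may depend on $a$, $Z$ and $m$, but not on $\gamma$ or on the solution.

Relabel so that $a_j\ne0$ exactly for $j\le J$. Introduce a base sheet $g$. A sheet is *anchored* at $p$ if it is pinned to $g$ there. Its difference from $g$ vanishes at its anchors and has bounded $m$th derivative along every line.

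*Adders.* Fix distinct collinear points $p_0,\dots,p_m\in Q\setminus Z$. Put $q_j=p_1$ for even $j$ and $q_j=p_2$ for odd $j$. Introduce sheets $g+v_j$, $1\le j\le J$, each anchored at $p_3,\dots,p_m$. Pin sheets $j$ and $j+1$ together at $q_j$. Anchor the first at $q_0$ and the last at $q_J$.

Write $w_j=v_j(p_0)$, $s_j=v_j(q_j)$ and $s_0=0$, so that $s_J=0$. The $m$th divided difference of $v_j$ at $p_0,\dots,p_m$ is bounded. It is a linear combination of $w_j,s_{j-1},s_j$ with nonzero coefficients. Eliminating $s_1,\dots,s_{J-1}$ gives

$$\sum_{j\le J}c_jw_j=O(1),\qquad c_j\ne0. \tag{S3}$$

Conversely, if $\sum c_jw_j=0$, the same recursion determines values $s_j$ for which all these divided differences vanish. Such $w$ is therefore attained with every $v_j\in\mathbb P$.

*Levers.* For $j\le J$, introduce a sheet $g+u_j$, pinned to $g+v_j$ at $p_0$. Anchor it at $m-2$ fixed interior points of the segment $[\boldsymbol z_j,p_0]$, and at $\boldsymbol z_j+t_j(p_0-\boldsymbol z_j)$, where $|t_j|$ is small. Lagrange interpolation at these $m-1$ anchors and $p_0$ gives

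$$u_j(\boldsymbol z_j)=\kappa_j\frac{t_j}{1-t_j}\,w_j+O(|t_j|),$$

where $\kappa_j\ne0$ does not depend on $t_j$. Every value of $w_j$ is attained by some $u_j\in\mathbb P$, for which the remainder is zero.

Choose $t_j=O(\gamma)$ so that the coefficient of $w_j$ is exactly $\gamma c_j/a_j$. By (S3), every solution satisfies

$$\sum_{j\le J}a_ju_j(\boldsymbol z_j)=O(\gamma). \tag{S4}$$

Moreover, all values $u_j(\boldsymbol z_j)$ for which this sum is zero are attained with polynomial $u_j$ and $v_j$. They are thus attainable for every $g\in\mathcal H(Q)$.

*Slack.* By (A2), $H=\max_{y\in K(Q)}a^\top y$ is at most one. Pin two new sheets together at $m$ distinct points on the line through $\boldsymbol z_1$ parallel to the first axis, at distances $d_1,\dots,d_m>0$ from $\boldsymbol z_1$. By the interpolation remainder formula, their difference at $\boldsymbol z_1$ has absolute value at most $2\prod_id_i/m!$. Opposite multiples of the nodal polynomial attain every value in this range, and a common constant may be added freely.

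Joining finitely many such pairs in series at $\boldsymbol z_1$ gives a connector that permits exactly the differences

$$|s|\le(1-H)/|a_1| .$$

Insert it between $g+u_1$ and $x_1$, using a direct pin if $H=1$. For $2\le j\le J$, pin $g+u_j$ directly to $x_j$ at $\boldsymbol z_j$. Then

$$a^\top x=a^\top g|_Z+a_1s+\sum_{j\le J}a_ju_j(\boldsymbol z_j).$$

The sum of the first two terms ranges over exactly $[-1,1]$. Equation (S4) and its converse give the two inclusions. ∎

#### S2.2 Realization near a graph

Choose $x^{(1)},\dots,x^{(I)}\in K$ whose convex hull, plus $\mathbb P|_Z$, contains $(1-\epsilon)K$.

**Lemma S4.** *There are a finite polygonal graph $\Gamma$, not necessarily connected, and an open set $U$ with $Z\subset\Gamma\subset U\subset Q$, such that:*

*(i) $K(U')\subset(1+3\epsilon)K$ for every open $U'\supset\Gamma$;*

*(ii) each $x^{(i)}$ is the restriction of some $f_i\in(1+\epsilon)\mathcal H(U)$;*

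*(iii) there are smooth functions $\xi_j$ on $U$ with $|\nabla\xi_j|\le\epsilon$, equal to one at $\boldsymbol z_j$ and zero at the other design points.*

*Proof.* Fix the linkage of Lemma S3. Let $\beta$ be the reciprocal of a large integer, and put $\nu=\lceil\beta^{1/2-m}\rceil$.

Represent sheet $b$ by the cubic lattice graph $\Gamma_b$ with vertices

$$\beta\{\boldsymbol k+\theta_b(1,1,1)\},\qquad \boldsymbol k\in\{0,\dots,\beta^{-1}-1\}^3,$$

and edges between nearest neighbors. Choose distinct $\theta_b\in(0,1)$ so that the lattices avoid $Z$. They are disjoint, because every point of $\Gamma_b$ has at least two coordinates congruent to $\beta\theta_b$ modulo $\beta$. Represent $x_j$ by the point $\boldsymbol z_j$.

For a pin at $p$, join the two corresponding pieces by a polygonal arc in $B(p,3\beta)$. Its endpoints are lattice vertices or the design point $p$. It has $\nu+1$ turning points, whose first coordinates lie alternately more than $\beta$ below and more than $\beta$ above that of $p$. Its length is $O(\nu\beta)$.

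Choose all turning points in general position. In three dimensions the arcs are then simple, and meet each other, the lattices and $Z$ only at their prescribed endpoints. Let $\Gamma$ be the union of the arcs, the lattices and $Z$.

*Proof of (i).* Let $f\in\mathcal H(U')$, and write $T_yf$ for its Taylor polynomial of degree $m-1$ at $y$. We claim that for each $b$ there is $g_b\in\mathcal H(Q)$ with

$$T_yf(p)=g_b(p)+o(1) \tag{S5}$$

whenever $y$ is a vertex of $\Gamma_b$, $p\in Q$ and $|y-p|\le3\beta$. The error is uniform in $f$ and $U'$ as $\beta\to0$.

To prove this, take any sequence of such functions with $\beta\to0$. The claim is invariant under addition of $\mathbb P$, so assume that $T_yf=0$ at one vertex of $\Gamma_b$. Any two vertices are joined by a lattice path whose length is their $\ell_1$ distance. On the vertices, the derivatives of order less than $m$ are therefore uniformly bounded and Lipschitz, and those of order $m-1$ have $\ell_1$ Lipschitz constant at most one.

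Along a subsequence, these derivatives converge uniformly to continuous functions on $\bar Q$. The fundamental theorem of calculus along lattice lines passes to the limit. It shows that the limits are the derivatives of a single function in $\mathcal H(Q)$. This proves (S5) by contradiction.

Next, for smooth $f$ and a path $y(s)$,

$$\frac{d}{ds}T_{y(s)}f(p)=\frac{1}{(m-1)!}\,D^mf(y(s))\big[y'(s),p-y(s),\dots,p-y(s)\big].$$

By mollification, the resulting bound also holds for $f\in\mathcal H(U')$. Along the arc of a pin, $T_yf(p)$ thus changes by

$$O(\nu\beta\cdot\beta^{m-1})=O(\beta^{1/2}).$$

Together with (S5), this shows that $x=f|_Z$ and the $g_b$ satisfy all pins up to a uniform $o(1)$.

The vector of pin discrepancies is a fixed linear function of $x$ and the functions $g_b\in\mathcal W^{m,\infty}(Q)$. It has a linear right inverse on its finite-dimensional range. A correction of size $o(1)$ therefore makes all pins exact. Hence $f|_Z$ is within $o(1)$ of $\{1+o(1)\}K(\mathcal L)$. Since $K$ contains a neighborhood of zero, (i) follows for small $\beta$.

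*Proof of (ii) and (iii).* Near each arc define a smooth function $\chi$ with values in $[0,1]$ as follows. It is zero near the first segment and one near the last. Along each of the $\nu$ crossing segments it increases by $1/\nu$, through a fixed smooth step in the first coordinate at scale $\beta$. It is locally constant at the turning points, and

$$|D^{\boldsymbol a}\chi|\le C\nu^{-1}\beta^{-|\boldsymbol a|},\qquad 1\le|\boldsymbol a|\le m. \tag{S6}$$

Fix a solution of the linkage for each $x^{(i)}$, independently of $\beta$. Set $f_i=g_b$ near $\Gamma_b$, and let $f_i$ be the constant $x_j^{(i)}$ near $\boldsymbol z_j$. Near an arc joining pieces that carry functions $g$ and $g'$, set

$$f_i=(1-\chi)g+\chi g'.$$

These definitions are compatible on a sufficiently thin neighborhood $U$ of $\Gamma$.

The pin gives $g(p)=g'(p)$. Near the arc, $g-g'$ is therefore $O(\beta)$, and its derivatives are $O(1)$.  Leibniz's rule and (S6) bound each $m$th derivative of $f_i$ by

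$$1+O(\nu^{-1}\beta^{1-m})=1+O(\beta^{1/2}).$$

This proves (ii). For (iii), use the same formula with the constant one at $\boldsymbol z_j$ and zero on all other pieces. The gradient is $O(\beta^{m-3/2})$, which tends to zero because $m\ge2$. ∎

#### S2.3 Passage to a ball

The next lemma isolates the graph using only disjoint cracks, each of which is a disc.

**Lemma S5.** *Let $W\subset U$ be a compact PL 3-manifold containing $\Gamma$ in its interior. For every $\gamma>0$, there are a finite disjoint union $\Sigma\subset W\setminus\Gamma$ of closed PL discs and a smooth function $\zeta:Q\setminus\Sigma\to[0,1]$ such that $\zeta=1$ near $\Gamma$, $\zeta=0$ outside $W$, and $|D^{\boldsymbol a}\zeta|\le\gamma$ for $1\le|\boldsymbol a|\le m$.*

*Proof.* Cover $S=\partial W$ by the interiors of PL discs $D_1,\dots,D_r\subset S$. Choose smooth nonnegative functions $\psi_i$ on $\mathbb R^3$ that sum to one near $S$, with $\operatorname{supp}\psi_i\cap S\subset\operatorname{int}D_i$.

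Identify an inner PL collar of $S$, disjoint from $\Gamma$, with $S\times[0,1]$, where level zero is $S$. Take it so thin that $\sum_i\psi_i=1$ throughout, and that $\operatorname{supp}\psi_i$ meets it only in $\operatorname{int}D_i\times[0,1]$.

For a large integer $B$, choose $0<t_1<\dots<t_{rB}<1$, and let $i(k)$ run cyclically through $1,\dots,r$. Put

$$\Sigma=\bigcup_{k=1}^{rB}D_{i(k)}\times\{t_k\}.$$

At a point of the collar at level $t$, define

$$\zeta=\frac1B\sum_{k:\,t_k\le t}\psi_{i(k)}.$$

Extend $\zeta$ by zero outside $W$ and by one on the rest of $W$.

The jump at level $t_k$ is supported in the interior of the corresponding disc, so $\zeta$ is smooth off $\Sigma$. Each complete cycle of $r$ terms is constant. At most $r-1$ terms therefore contribute to a derivative of positive order, and these derivatives are $O(1/B)$. ∎

Take for $W$ a regular neighborhood of $\Gamma$ in $U$. The functions $f_i$ and $\xi_j$ have bounded derivatives through order $m$ on $W$. For small $\gamma$, extending the products by zero gives

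$$\zeta f_i\in(1+2\epsilon)\mathcal H(Q\setminus\Sigma),\qquad |\nabla(\zeta\xi_j)|\le2\epsilon. \tag{S7}$$

Finitely many disjoint PL discs and a graph do not separate $Q$. We can therefore join each disc of $\Sigma$ to $\partial Q$ by a simple polygonal arc that otherwise avoids $\Sigma\cup\Gamma\cup\partial Q$. By general position these arcs can be made disjoint.

Regard $\mathbb R^3$ as a subset of the 3-sphere, and let $X$ be the union of the complement of $Q$, the discs and the joining arcs. Each disc collapses to its arc, and each arc collapses to the complement of $Q$, which is a ball. Thus $X$ is collapsible.

We use two standard facts (Rourke and Sanderson, 1972, Chapter 3). A regular neighborhood of a collapsible polyhedron in a PL sphere is a PL ball. The closure of the complement of such a ball is also a PL ball. Choose a regular neighborhood of $X$ that avoids $\Gamma$ and meets $Q$ in volume less than $\epsilon$. Its complement $\Omega$ is a polyhedral ball, and

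$$\Gamma\subset\Omega\subset Q\setminus\Sigma .$$

Lemma S4(i) gives $K(\Omega)\subset(1+3\epsilon)K$. By (S7), $K(\Omega)$ contains each $x^{(i)}/(1+2\epsilon)$, and hence contains $(1-\epsilon)K/(1+2\epsilon)$. Finally, $\zeta\xi_j$ changes by one along any path from $\boldsymbol z_j$ to another design point, so the path has length at least $1/(2\epsilon)$. ∎

### S3. Proofs of the Corollaries

*Proof of Corollary 1.* Each functional $F(K,\tau)$ is nondecreasing in $K$ and in $\tau$. For $R$ and $W_\alpha$, monotonicity in $\tau$ follows by adding noise, and for $R_L$ and $R_P$ it follows from the bias–variance formula. Also, $F(\lambda K,\lambda^2\tau)=\lambda F(K,\tau)$. Apply these facts to (3.1). ∎

*Proof of Corollary 2.* Put $h=(\tau/N)^{1/(2m+3)}$. Let $V\subset\mathbb R^N$ consist of the restrictions of piecewise polynomials of degree less than $m$ on a grid of $\lceil1/h\rceil^3$ cubes. Then $\dim V\le Ch^{-3}$, and Taylor's formula gives

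$$\operatorname{dist}^2(x,V)\le CNh^{2m},\qquad x\in K(Q).$$

In both parts we apply Theorem 2 with $\epsilon=1/2$.

(i) Partitions of $Z$, with arbitrary polynomial degrees on their cells, generate only finitely many subspaces of $\mathbb R^N$. Choose $v$ at distance at least $2\sqrt{N\tau}$ from every proper subspace in this list. Take

$$K=K(Q)+\{tv:|t|\le1\}.$$

Projection onto $V+\operatorname{span}(v)$ gives $R(K)\le Cr_N$, and Corollary 1 transfers this bound to $\Omega_1$.

Since $v/2\in K(\Omega_1)$, every partition estimator with a proper range has maximal normalized squared bias at least $\tau$. Every other partition estimator is the identity and has risk $\tau$.

(ii) We use the classical failure of linear estimators on $\ell_1$ balls (Donoho et al., 1990). Take

$$K=K(Q)+\{x:\|x\|_1\le\sqrt{N\tau}\}.$$

The uniform prior on the $2N$ vertices of this $\ell_1$ ball has mean zero and covariance $\tau\mathbf I$. The best affine Bayes risk per coordinate is $\tau/2$. Hence $R_L(K)\ge\tau/2$, and Corollary 1 gives $R_L\{K(\Omega_2)\}\ge\tau/8$.

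For the upper bound, least squares over a union of $L$ subspaces $V_l$, each of dimension at most $d$, satisfies the standard inequality

$$\mathrm E\|\widehat x-x\|^2\le C\Big\{\min_l\operatorname{dist}^2(x,V_l)+\tau(d+1+\log L)\Big\}$$

(Birgé and Massart, 2001). Apply it to the at most $N^s$ spaces spanned by $V$ and $s$ coordinate vectors. Keeping the $s$ largest coordinates of a vector in the $\ell_1$ ball leaves squared error at most $N\tau/s$. Therefore

$$R(K)\le C\Big(r_N+\frac{\tau}{s}+\frac{\tau s\log N}{N}\Big).$$

Take $s=\lceil(N/\log N)^{1/2}\rceil$ and apply Corollary 1. ∎

## References

Birgé, L. and Massart, P. (2001), "Gaussian model selection," *Journal of the European Mathematical Society*, 3, 203–268.

Birman, M. Š. and Solomjak, M. Z. (1967), "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mathematics of the USSR-Sbornik*, 2, 295–317.

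Camar-Eddine, M. and Seppecher, P. (2003), "Determination of the closure of the set of elasticity functionals," *Archive for Rational Mechanics and Analysis*, 170, 211–245.

Choi, H. I., Choi, S. W., and Moon, H. P. (1997), "Mathematical theory of medial axis transform," *Pacific Journal of Mathematics*, 181, 57–88.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990), "Minimax risk over hyperrectangles, and implications," *The Annals of Statistics*, 18, 1416–1437.

Evans, W. D. and Harris, D. J. (1987), "Sobolev embeddings for generalized ridged domains," *Proceedings of the London Mathematical Society*, 54, 141–175.

Lai, M. J. and Wang, L. (2013), "Bivariate penalized splines for regression," *Statistica Sinica*, 23, 1399–1417.

Lee, D. T. (1982), "Medial axis transformation of a planar shape," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4, 363–369.

Li, X., Yu, S., Wang, Y., Wang, G., Wang, L., and Lai, M. J. (2022), "Nonparametric regression for 3D point cloud learning," arXiv:2106.04255.

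Ramsay, T. (2002), "Spline smoothing over difficult regions," *Journal of the Royal Statistical Society, Series B*, 64, 307–319.

Rourke, C. P. and Sanderson, B. J. (1972), *Introduction to Piecewise-Linear Topology*, Springer.

Sangalli, L. M., Ramsay, J. O., and Ramsay, T. O. (2013), "Spatial spline regression models," *Journal of the Royal Statistical Society, Series B*, 75, 681–703.

Stein, E. M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.

Stone, C. J. (1982), "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, 10, 1040–1053.

Wang, H. and Ranalli, M. G. (2007), "Low-rank smoothing splines on complicated domains," *Biometrics*, 63, 209–217.

Wang, Y., Wang, G., Klinedinst, B., Willette, A., and Wang, L. (2023), "Statistical inference for mean functions of complex 3D objects," *Statistica Sinica*, Preprint SS-2023-0071, doi:10.5705/ss.202023.0071.

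Whitney, H. (1934), "Functions differentiable on the boundaries of regions," *Annals of Mathematics*, 35, 482–485.

Wood, S. N., Bravington, M. V., and Hedley, S. L. (2008), "Soap film smoothing," *Journal of the Royal Statistical Society, Series B*, 70, 931–955.

Zobin, N. (1998), "Whitney's problem on extendability of functions and an intrinsic metric," *Advances in Mathematics*, 133, 96–132.

Zobin, N. (1999), "Extension of smooth functions from finitely connected planar domains," *Journal of Geometric Analysis*, 9, 491–511.
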